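# Restarting the Lanczos method can trap it at a saddle point of the cubic regularization model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lanczos method finds the global minimizer of the cubic regularization model whenever the gradient $g$ is not orthogonal to the leftmost eigenspace of the Hessian $H$. Jia, Liang, Shen and Zhang restart it by minimizing over the sum of two Krylov subspaces: one of dimension $k$ generated by the residual, and one of dimension $\ell$ generated by the iterate. A nested step over the last $p$ corrections follows. We show that the guarantee does not survive this restart. Our results concern exact arithmetic, the standard zero start, and small $\sigma\|g\|$, where $\sigma$ is the regularization weight. For $2\le \ell<k$ and every $p$, we construct problems of order $2k$ on which the method reaches a strict saddle point in two cycles, although $g$ has a leftmost component that is only polynomially small in $k$. For $1\le\ell<k$ and $p=1$, we prove that the method converges to a strict saddle point on a nonempty open set of data, in every dimension $n\ge k+\ell+2$. In both cases the fraction of the optimal decrease attained tends to zero with $\sigma$. The cause is that the second Krylov subspace lets a residual polynomial have a negative zero.

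**Key words.** Cubic regularization, Lanczos process, Restarting, Saddle point, Negative curvature

**AMS subject classifications.** 90C26, 65K05, 65F10

## 1 Introduction

Each iteration of the cubic regularization method [3, 11] requires a solution of

$$\min_{h\in\mathbb R^n}\Big\{m(h):=g^{\rm T}h+\frac12h^{\rm T}Hh+\frac\sigma3\|h\|^3\Big\},\tag{1.1}$$

where $H$ is symmetric and $\sigma>0$. Let $\theta_1$ be the smallest eigenvalue of $H$ and $\mathcal E_1$ its eigenspace. Although (1.1) can be nonconvex, the generic condition $g\not\perp\mathcal E_1$ makes it tractable by matrix-vector products. Under this condition the Lanczos method of [3] reaches the global minimizer $h_{\rm opt}$, and its convergence is analyzed in [1, 2, 8, 10]. Gradient descent from zero with small steps also converges to $h_{\rm opt}$, and a small random perturbation of $g$ enforces the condition [2]. The related tendency of conjugate gradients (CG) to amplify negative curvature is used in [6] to escape saddle points.

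To limit the size of the Lanczos basis, Jia, Liang, Shen and Zhang [10] restart the process. At an iterate $h$ with residual $r=\nabla m(h)$, they minimize $m$ over

$$h+\mathcal K_k(H,r)+\mathcal K_\ell(H,h),$$

and refine the result using the last $p$ corrections. Their experiments show a large gain from the second subspace and lead to the choice $k=50$, $\ell=2$, $p=100$. They refer to [12] for the convergence of a trust-region analogue, about which we make no claim. Their own convergence theorems concern the unrestarted method. Hager and Park [9] prove global convergence of a related subspace method on a sphere, but their search spaces contain a leftmost eigenvector.

This paper asks whether $g\not\perp\mathcal E_1$ still leads the restarted method to $h_{\rm opt}$. One would expect so, since every inner problem is solved globally, over a space that contains the search space of restarted CG. We know of no earlier answer. The answer is negative, in two senses. Both hold in exact arithmetic, from the zero start, when $\sigma\|g\|$ is small.

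- Let $2\le\ell<k$, and let $p$ be arbitrary. The method can stop after two cycles at a strict saddle point, with residual exactly zero (Theorem 3.1). For $\ell\le k/2$, the component of $g$ in $\mathcal E_1$ is at least a constant times $k^{-3/2}\|g\|$. This covers the parameters used in [10].
- Let $1\le\ell<k$ and $p=1$, which is the basic restart of [10, Section 4.2.1]. The method converges to a strict saddle point for all $(H,g)$ in a nonempty open set, and it never encounters negative curvature (Theorem 4.1). Neither more cycles nor a small random perturbation of the data can repair this.

In both cases the method attains only an $O(\sigma^2)$ fraction of the optimal decrease. We do not know whether the second statement holds for $p\ge2$.

The second proof builds on an idea from restarted CG. Forsythe [7] found residual directions of period two supported on $k+1$ eigenvalues, and Zhuk proved that certain such pairs attract nearby iterations; see [4, Section 1.3]. That theory concerns positive definite matrices. We show that with a second Krylov subspace, such a pair can remain attracting after negative eigenvalues are added, and that it can be reached from zero.

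Section 2 describes the iteration and what holds without the second subspace. Sections 3 and 4 prove the two theorems. Section 5 gives a small example, and section 6 concludes.

**Notation.** Norms are Euclidean. We write $\mathcal K_k(H,x)={\rm span}(x,Hx,\dots,H^{k-1}x)$ and $\mathcal K_0=\{0\}$. The $i$th unit vector is $e_i$, and $e$ is the last unit vector of the space under discussion. Semicolons stack vectors. The polynomials of degree at most $d$ form $\mathbb P_d$. A strict saddle point is a stationary point at which the Hessian has a negative eigenvalue.

## 2 The restarted iteration

Put $h^{(0)}=0$ and $r^{(j)}=\nabla m(h^{(j)})=(H+\sigma\|h^{(j)}\|I)h^{(j)}+g$. One cycle of [10, Algorithm 2] computes

$$\mathring h^{(j+1)}=\operatorname{argmin}\big\{m(h):h\in h^{(j)}+\mathcal K_k(H,r^{(j)})+\mathcal K_\ell(H,h^{(j)})\big\}.\tag{2.1}$$

The nested step then obtains $h^{(j+1)}$ by minimizing $m$ over

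$$h^{(j)}+{\rm span}\big\{\mathring h^{(i+1)}-h^{(i)}:\max(0,j-p+1)\le i\le j\big\}.\tag{2.2}$$

For $p=1$ this gives $h^{(j+1)}=\mathring h^{(j+1)}$. We also use the iteration with $\sigma=0$, as long as $H$ is positive definite on the search spaces.

Replacing $(g,\sigma)$ by $(cg,\sigma/c)$ with $c>0$ multiplies all iterates by $c$. Statements for small $\sigma$ therefore apply to any fixed $\sigma$ when the gradient is small.

### 2.1 Basic properties

For $1\le\ell\le k$, define the matrix with $k+\ell$ columns

$$V(x,h)=[\,x,Hx,\dots,H^{k-1}x,\ g,Hg,\dots,H^{\ell-2}g,\ h\,],$$

and let $\mathcal V(x,h)$ be its range.

**Lemma 2.1.** *Let $1\le\ell\le k$ and $g\ne0$.*

*(i) The search set in (2.1) is the linear space $\mathcal V(r^{(j)},h^{(j)})$.*

*(ii) If $p=1$ and $j\ge1$, then $r^{(j)}$ is orthogonal to both $\mathcal V(r^{(j-1)},h^{(j-1)})$ and $\mathcal V(r^{(j+1)},h^{(j)})$.*

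*(iii) Let $p=1$. Suppose that for some data with $\sigma=0$, we have $\dim\mathcal K_k(H,g)=k$, the matrices $V(r^{(j)},h^{(j)})$ have full column rank for $1\le j<J$, and $H$ is positive definite on the first $J$ search spaces. Then the same holds for nearby data, and $h^{(1)},\dots,h^{(J)}$ depend smoothly on $(H,g,\sigma)$.*

*Proof.* If $r=\nabla m(h)$, then $\mathcal K_\ell(H,h)={\rm span}(h)+\mathcal K_{\ell-1}(H,r-g)$. This gives (i).

The first relation in (ii) is the optimality condition. It implies that $r^{(j)}$ is orthogonal to $h^{(j)}$ and to $\mathcal K_{\ell-1}(H,g)$. Since $H$ is symmetric, $r^{(j+1)}\perp\mathcal K_k(H,r^{(j)})$ implies $r^{(j)}\perp\mathcal K_k(H,r^{(j+1)})$. This gives the second relation.

For (iii), each restricted problem is strongly convex and has a nonzero minimizer. Apply the implicit function theorem $J$ times. □

If $\theta_1<0$, evaluating $m$ at a suitably signed vector of length $|\theta_1|/\sigma$ in $\mathcal E_1$ gives

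$$m(h_{\rm opt})\le-\frac{|\theta_1|^3}{6\sigma^2}.\tag{2.3}$$

Also, $\|\nabla^2m(h)-H\|\le2\sigma\|h\|$. Thus a stationary point that stays bounded as $\sigma\downarrow0$ is eventually a strict saddle point, and it attains an $O(\sigma^2)$ fraction of the optimal decrease.

### 2.2 A single Krylov subspace

The following consequences of the standard theory of residual polynomials serve as a comparison.

**Proposition 2.1.** *Let $\gamma>0$ be the norm of the projection of $g$ onto $\mathcal E_1$.*

*(i) If $h$ is an iterate of the unrestarted Lanczos method and $H+\sigma\|h\|I$ is not positive definite, then $\|\nabla m(h)\|\ge\gamma$.*

*(ii) If $\theta_1<0$, $\ell=0$ and $p=1$, then for every $j$,*
$$\limsup_{\sigma\downarrow0}m(h^{(j)})\le-\frac{j\gamma^2}{2\|H\|}.$$

*Proof.* For (i), let $T$ be the Lanczos tridiagonal matrix and $\lambda=\sigma\|h\|$. Then $T+\lambda I\succ0$ [10, Lemma 4.1]. Galerkin orthogonality gives $\nabla m(h)=f(H)g$ with $f(x)=\det(T-xI)/\det(T+\lambda I)$. Since $\theta_1\le-\lambda$, we have $f(\theta_1)\ge1$.

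For (ii), run the iteration with $\sigma=0$ while $H$ is positive definite on $\mathcal K_k(H,r^{(i)})$. By the same argument, the projection of each residual onto $\mathcal E_1$ has norm at least $\gamma$. Each cycle therefore gains at least $\gamma^2/(2\|H\|)$. These Krylov subspaces have dimension $k$, since otherwise they would be invariant and contain an eigenvector for $\theta_1$. Hence these iterates are the limits of the iterates for $\sigma\downarrow0$.

Suppose positive definiteness first fails at index $i$. The projected tridiagonal matrix is unreduced, so its lowest eigenvector has a nonzero first entry. The quadratic is therefore unbounded below on the points $h^{(i)}+f(H)r^{(i)}$, $f\in\mathbb P_{k-1}$. Using any fixed $f$ as a trial polynomial for $\sigma>0$ shows that $m(h^{(i+1)})\to-\infty$ as $\sigma\downarrow0$. Later values are no larger. □

## 3 Termination at a saddle point

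Throughout this section $2\le\ell\le k-1$ and $n=2k$. The constants $c,C>0$, and those implicit in $\asymp$, are absolute.

### 3.1 A family of matrices

Let $L_d={\rm tridiag}(-1,2,-1)\in\mathbb R^{d\times d}$, and set

$$S=L_k,\qquad R=L_{k-1}-\frac{\sinh 1}{\sinh(1-1/k)}\,e_{k-1}e_{k-1}^{\rm T}.$$

Let $q$ be the positive unit vector proportional to $(\sinh(i/k))_{i=1}^{k-1}$. Then

$$Rq=-\mu_0q,\qquad \mu_0=2\cosh(1/k)-2\in(k^{-2},2k^{-2}),\qquad q_i\asymp ik^{-3/2}.$$

The eigenvalues of $S$ are at least $4\sin^2\frac{\pi}{2k+2}>4k^{-2}$. By interlacing, so are the eigenvalues of $R$ other than $-\mu_0$.

Write $\mathbf 1=(1,1,\dots)^{\rm T}$ and $\mathbf i=(1,2,\dots)^{\rm T}$, with the length determined by context. Direct multiplication shows that, for some scalar $\zeta$,

$$S^{-1}e_k=\frac{\mathbf i}{k+1},\qquad S^{-1}e_1=\mathbf 1-\frac{\mathbf i}{k+1},\qquad R^{-1}e_1=\mathbf 1-\zeta\mathbf i.\tag{3.1}$$

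Let $M=k-\ell+1\ge2$, and let $\eta\in(0,1)$ be the distance in $\mathbb R^M$ from $(q_1,\dots,q_M)^{\rm T}$ to ${\rm span}(\mathbf i)$. The matrix $D=I-(1-\eta)qq^{\rm T}$ commutes with $R$. Define

$$B=\begin{bmatrix}S&\\&R\end{bmatrix},\qquad b=-(e_1;De_1),\qquad \beta=\frac{2q_1^2}{\mu_0}\asymp\frac1k,$$

$$H_0=\begin{bmatrix}B&b\\b^{\rm T}&b^{\rm T}B^{-1}b+\beta\end{bmatrix},\qquad g=-(e_k;0;0).\tag{3.2}$$

**Lemma 3.1.** *The matrix $H_0$ is nonsingular, $\|H_0\|\le C$, and its only negative eigenvalue is simple and satisfies $\theta_1<-k^{-2}$. A corresponding unit eigenvector $u_1$ satisfies*
$$|u_1^{\rm T}g|\ge c\,(1-\ell/k)^{7/2}k^{-3/2}.$$

*Proof.* The Schur complement of $B$ is $\beta>0$, which gives the inertia. Multiplying the last identity in (3.1) by $q^{\rm T}$ gives
$$\zeta=\frac{q^{\rm T}\mathbf 1+q_1/\mu_0}{q^{\rm T}\mathbf i}\asymp\frac1k.$$
Hence $\|B^{-1}b\|^2\le Ck$. Moreover,
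$$b^{\rm T}B^{-1}b=\frac k{k+1}+1-\zeta+(1-\eta^2)\frac{q_1^2}{\mu_0}$$
is bounded, so $\|H_0\|\le C$.

Let $x_i$ be the positive eigenvalues of $B$, and $\hat b_i$ the corresponding components of $b$. For $\mu>\mu_0$, the number $-\mu$ is an eigenvalue of $H_0$ exactly when

$$\frac{\eta^2q_1^2}{\mu_0(\mu-\mu_0)}=\frac\beta\mu+1+\sum_i\frac{\hat b_i^2}{x_i(x_i+\mu)}.$$

The left side decreases from $\infty$ to $0$, so a solution exists and equals $-\theta_1$. The right side lies between $\beta/\mu$ and $Ck$. These two bounds give
$$\mu\le2\mu_0,\qquad \frac{\eta q_1}{\mu-\mu_0}\le \frac{Ck^{1/2}}\eta.$$
The eigenvector $u=(-(B+\mu I)^{-1}b;1)$ therefore has norm at most $Ck^{1/2}/\eta$. Since $\det S=k+1$ and ${\rm tr}\,S^{-1}=k(k+2)/6$,
$$|g^{\rm T}u|=\frac1{\det(S+\mu I)}\ge\frac{\exp(-\mu\,{\rm tr}\,S^{-1})}{k+1}\ge\frac ck.$$
Thus $|u_1^{\rm T}g|\ge c\eta k^{-3/2}$.

The series for $\sinh$ gives $q_i/i-q_j/j\ge ck^{-7/2}(i^2-j^2)$ for $i>j$. By Lagrange's identity,
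$$\eta^2\sum_{i\le M}i^2=\sum_{j<i\le M}i^2j^2\Big(\frac{q_i}i-\frac{q_j}j\Big)^2\ge ck^{-7}M^{10}.$$
Hence $\eta\ge c(M/k)^{7/2}$. □

### 3.2 The first two cycles

**Lemma 3.2.** *For the data (3.2) with $\sigma=0$, the second search space has dimension $k+\ell$ and contains $-H_0^{-1}g$. The matrix $H_0$ is positive definite on both of the first two search spaces.*

*Proof.* The first search space consists of the first $k$ coordinates. Thus $h^{(1)}=(S^{-1}e_k;0;0)$ and $r^{(1)}=-e/(k+1)$. We have

$$\mathcal K_k(H_0,e)={\rm span}(e)+\{(f(S)e_1;Df(R)e_1;0):f\in\mathbb P_{k-2}\}.\tag{3.3}$$

For these polynomials $f(S)e_1=(f(R)e_1;0)$, and $f(R)e_1$ ranges over $\mathbb R^{k-1}$. By Lemma 2.1(i), the second search space is ${\rm span}(e)\oplus\mathcal V_0$, where

$$\mathcal V_0=\big\{(x;Dy;0):\ y\in\mathbb R^{k-1},\ x-(y;0)\in{\rm span}(\mathbf i,e_{M+1},\dots,e_k)\big\}.$$

Its dimension is $k+\ell$. By (3.1) and $\ell\ge2$, it contains
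$$v=(S^{-1}e_1;DR^{-1}e_1;1),\qquad\text{for which}\quad H_0v=\beta e.$$
It therefore contains $-H_0^{-1}g=h^{(1)}+tv$, where $t=1/((k+1)\beta)$.

Since $v$ is $H_0$-orthogonal to $\mathcal V_0$ and $v^{\rm T}H_0v=\beta$, it remains to prove positivity on $\mathcal V_0$. By the definition of $\eta$, there is a unit vector $a\in\mathbb R^{k-1}$, supported on the first $M$ entries, with $a^{\rm T}\mathbf i=0$ and $a^{\rm T}q=\eta$.

Take $(x;Dy;0)\in\mathcal V_0$ and write $y=y_\perp+\kappa q$ with $y_\perp\perp q$. Since $a^{\rm T}y=(a;0)^{\rm T}x$, we have $\eta|\kappa|\le\|x\|+\|y_\perp\|$. The quadratic form equals
$$x^{\rm T}Sx+y_\perp^{\rm T}Ry_\perp-\mu_0\eta^2\kappa^2\ \ge\ (4k^{-2}-2\mu_0)\big(\|x\|^2+\|y_\perp\|^2\big).$$
This is positive unless $x$ and $y$ vanish. □

**Theorem 3.1.** *Let $2\le\ell\le k-1$ and $p\ge1$. For all sufficiently small $\sigma>0$ there is a symmetric matrix $H_\sigma=H_0+O(\sigma)$ with the following properties.*

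*(i) The conclusions of Lemma 3.1 hold for $H_\sigma$. In particular, $g\not\perp\mathcal E_1$.*

*(ii) The nested restarting method for $(H_\sigma,g,\sigma)$ produces $r^{(2)}=0$. The point $h^{(2)}$ is a strict saddle point, and $m(h^{(2)})/m(h_{\rm opt})=O(\sigma^2)$.*

*The threshold for $\sigma$ and the $O$-constants depend on $k$ and $\ell$.*

*Proof.* We change only the eigenvalues of $R$ and the last diagonal entry of $H_0$. The first iterate does not depend on them. It equals $((S+\lambda_1I)^{-1}e_k;0;0)$, where $\lambda_1$ is smooth in $\sigma$ and vanishes at $\sigma=0$. Its residual is a nonzero multiple of $e$, and (3.3) remains valid with the modified $R$.

Keep $t$ from Lemma 3.2. By (3.1), there are $f_0\in\mathbb P_{k-2}$ and a scalar $c_1$ such that
$$f_0(R)e_1=tR^{-1}e_1,\qquad S^{-1}(e_k+te_1)-c_1S^{-1}e_k\in f_0(S)e_1+{\rm span}(e_k).$$
Since $e_1$ is cyclic for $R$, the zeros of $xf_0(x)-t$ are exactly the $k-1$ simple eigenvalues of $R$.

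For small $\lambda$ and $\sigma$, define $f\in\mathbb P_{k-2}$ by
$$(S+\lambda I)^{-1}(e_k+te_1)-c_1(S+\lambda_1I)^{-1}e_k\in f(S)e_1+{\rm span}(e_k).$$
This determines $f$ smoothly, because $\mathcal K_{k-1}(S,e_1)\oplus{\rm span}(e_k)=\mathbb R^k$. The polynomial $(x+\lambda)f(x)-t$ has $k-1$ simple real zeros near the eigenvalues of $R$. Let $\widehat R$ have these eigenvalues and the corresponding eigenvectors of $R$. Then $f(\widehat R)=t(\widehat R+\lambda I)^{-1}$.

Replace $R$ by $\widehat R$. The vector
$$\widehat h=\big((S+\lambda I)^{-1}(e_k+te_1);\ Df(\widehat R)e_1;\ t\big)$$
lies in the second search space, and it satisfies all rows of $(H+\lambda I)\widehat h=-g$ except possibly the last. Since $t\ne0$, we can choose the last diagonal entry to satisfy that row too. Finally, the implicit function theorem solves $\lambda=\sigma\|\widehat h\|$ for $\lambda=O(\sigma)$. This defines $H_\sigma$ and makes $\widehat h$ stationary.

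By Lemma 3.2 and continuity, $H_\sigma$ is positive definite on the first two search spaces. In these two cycles the sets (2.2) lie in the respective search spaces and contain their unique minimizers. The nested steps therefore change nothing, and $h^{(2)}=\widehat h$. The remaining claims follow from continuity and the discussion of (2.3). □

**Remark 3.1.** Given any positive stopping tolerance, all data sufficiently close to $(H_\sigma,g,\sigma)$ pass the residual test near the saddle point. For the explicit matrix $H_0$ itself, $\|r^{(2)}\|=O(\sigma)$. Thus Proposition 2.1(i) has no analogue for the nested method.

## 4 Convergence to a saddle point on an open set

The exact termination in Theorem 3.1 requires tuned data. We now construct a failure that persists under all small perturbations, however long the method runs. Throughout this section $1\le\ell\le k-1$, $p=1$ and $N=k+\ell+1$.

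### 4.1 Zigzags that damp a negative eigenvalue

Consider data $(A,g,0)$ with $A\in\mathbb R^{N\times N}$ positive definite, and let $h_*=-A^{-1}g$. If a search space is the hyperplane $x^\perp$, the new residual $r^+$ is parallel to $x$, and $A^{-1}(r^+-r)\perp x$. Hence

$$r^+=\frac{x^{\rm T}A^{-1}r}{x^{\rm T}A^{-1}x}\,x.\tag{4.1}$$

**Definition 4.1.** The run for $(A,g,0)$ *zigzags* if the following hold.

(a) $\dim\mathcal K_k(A,g)=k$, and $V(r^{(j)},h^{(j)})$ has full column rank for all $j\ge1$.

(b) $h^{(j)}\to h_*$, and the lines spanned by $r^{(2j)}$ and $r^{(2j+1)}$ converge to lines spanned by vectors $z$ and $w$, respectively.

(c) $\mathcal V(z,h_*)=w^\perp$, $\mathcal V(w,h_*)=z^\perp$, and $z^{\rm T}A^{-1}w\ne0$.

Since $Ah_*=-g$, the Galerkin equations on $\mathcal V(z,h_*)$ determine unique polynomials with

$$\phi(A)z+\psi(A)g\in{\rm span}(w),\qquad\phi\in\mathbb P_k,\quad\phi(0)=1,\quad\psi\in\mathbb P_{\ell-1}.\tag{4.2}$$

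In restarted CG the term $\psi$ is absent, and all zeros of $\phi$ are positive.

**Lemma 4.1.** *Suppose that the run for $(A,g,0)$ zigzags and that $\phi(\theta)=0$ for some $\theta<0$. For $n>N$, put*
$$\mathcal D_0=\big({\rm diag}(A,\theta I_{n-N}),\ (g;0),\ 0\big).$$
*For all data $\mathcal D$ near $\mathcal D_0$ with $\sigma\ge0$, the matrix $H$ is positive definite on every search space, and the iterates converge R-linearly to the stationary point near $(h_*;0)$.*

*Proof.* Pad vectors of $\mathbb R^N$ with zeros, take $\|z\|=1$, and let $P$ project onto the last $n-N$ coordinates. For $\mathcal D$ near $\mathcal D_0$, the map $h\mapsto\nabla m(h)$ is a diffeomorphism near $h_*$. We may therefore describe a nearby iterate $h$ by its residual $tx$, where $t$ is a small scalar.

*Step 1: the map for two cycles.* Let $x$ be near a fixed nonzero multiple of $z$ or $w$. Then $V=V(x,h)$ has full column rank and $V^{\rm T}HV\succ0$. The next iterate is $h+tVc$, and its residual is $tF$, where
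$$F=x+\int_0^1\nabla^2m(h+utVc)\,du\;Vc,\qquad V^{\rm T}F=0.$$
By the implicit function theorem, $F=F(t,x;\mathcal D)$ is smooth, also at $t=0$.

Write $r^{(2j)}=t_jz_j$ with $z^{\rm T}z_j=1$. Two cycles give smooth local maps
$$t_{j+1}=\Gamma(t_j,z_j;\mathcal D)\,t_j,\qquad z_{j+1}=T(t_j,z_j;\mathcal D).$$
By (4.1), condition (c) and the Cauchy–Schwarz inequality,
$$T(0,z;\mathcal D_0)=z,\qquad\Gamma(0,z;\mathcal D_0)=\frac{(z^{\rm T}A^{-1}w)^2}{(z^{\rm T}A^{-1}z)(w^{\rm T}A^{-1}w)}\in(0,1).$$
Thus $0<\Gamma\le\vartheta<1$ near $(0,z;\mathcal D_0)$.

*Step 2: orthogonality controls the drift.* Put $\Delta_j=z_{j+1}-z_j$. By the normalization and Lemma 2.1(ii), $\Delta_j$ is orthogonal to $z$, to $\mathcal K_k(H,r^{(2j+1)})$ and to $\mathcal K_{\ell-1}(H,g)$. The same lemma gives
$$\Delta_j^{\rm T}h^{(2j+1)}=-z_j^{\rm T}\big(h^{(2j+1)}-h^{(2j)}\big)=O(|t_j|).$$
At $\mathcal D_0$, the vector $z$, the columns of $V(w,h_*)$ and the last $n-N$ unit vectors form a basis of $\mathbb R^n$. Consequently, near $(0,z;\mathcal D_0)$,

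$$\|\Delta_j\|\le C_1\big(\|P\Delta_j\|+|t_j|\big).\tag{4.3}$$

*Step 3: the negative components are damped.* For $t=0$ and $\mathcal D=\mathcal D_0$, we have $F=\phi_x(H)x+\psi_x(H)g$. The coefficients are smooth in $x$, and $\phi_z=\phi$. Hence
$$PF(0,x;\mathcal D_0)=\phi_x(\theta)\,Px.$$
Both factors vanish at $x=z$, so this is $O(\|x-z\|^2)$. The next cycle and the normalization multiply it by a bounded scalar. Therefore the derivative of $PT$ with respect to $x$ vanishes at $(0,z;\mathcal D_0)$.

Choose $\varrho>0$ so small that the previous estimates hold when $|t|$, $\|x-z\|$ and $\|\mathcal D-\mathcal D_0\|$ are at most $\varrho$, and that in this region
$$\|PT(t,x;\mathcal D)-PT(t',x';\mathcal D)\|\le\frac{\|x-x'\|}{2C_1}+C_2|t-t'|.$$
Together with (4.3), this gives, while the states remain in the region,
$$|t_{j+1}|\le\vartheta|t_j|,\qquad\|\Delta_{j+1}\|\le\tfrac12\|\Delta_j\|+C_3|t_j|.$$

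*Step 4: capture.* Summing these inequalities shows by induction that the states stay in the region from index $J$ on, provided that $h^{(2J)}$ is near $h_*$ and
$$|t_J|<\varrho,\qquad\|z_J-z\|+2\|\Delta_J\|+\frac{2C_3|t_J|}{1-\vartheta}<\varrho.$$
The run for $\mathcal D_0$ is the run for $(A,g,0)$ padded with zeros. By (b), it satisfies these conditions for some $J$. By (a) and Lemma 2.1(iii), so does the run for all nearby data. For such data $t_j\to0$ geometrically, which proves the claim. □

It remains to construct a zigzag whose polynomial $\phi$ has a negative zero. We first construct a problem of order $N-1$, and then border it with a large diagonal entry.

### 4.2 A reduced problem

We use two standard consequences of Lagrange interpolation; compare the duality for discrete orthogonal polynomials in [5]. Let $\omega$ be monic with simple nonzero zeros $x_1,\dots,x_d$. For $0<j<d$,

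$$\sum_iy_ix_i^a=0\ \ (0\le a<j)\iff y_i=\frac{f(x_i)}{\omega'(x_i)}\ \text{ for some }f\in\mathbb P_{d-j-1}.\tag{4.4}$$

Also, for $f\in\mathbb P_{d-1}$,

$$\sum_i\frac{f(x_i)}{x_i\,\omega'(x_i)}=-\frac{f(0)}{\omega(0)}.\tag{4.5}$$

For small $\delta,\tau_1>0$, define
$$s_1(x)=\prod_{i=1}^{\ell}(x-i),\qquad Q(x)=(x+\delta)\prod_{i=\ell+1}^{k-1}(x-i),$$
$$\rho=-s_1(\tau_1)Q(\tau_1)\ne0,\qquad\pi=s_1Q+\rho,\qquad s_2=s_1+\rho/Q(0).$$
The polynomial $\pi$ has $k$ simple positive zeros $\tau_1<\dots<\tau_k$, the last $k-1$ of which are near $1,\dots,k-1$. With $\delta$ fixed, excluding finitely many values of $\tau_1$ ensures that $Q(\tau_i)\ne Q(0)$ for all $i$. Then

$$\frac{s_2(\tau_i)}{s_1(\tau_i)}=1-\frac{Q(\tau_i)}{Q(0)}\ne0,\qquad s_2(0)=\frac{\pi(0)}{Q(0)}\ne0.\tag{4.6}$$

Next choose $k-1$ distinct positive numbers that avoid the zeros of $\pi s_1s_2$. Place one in each interval $(\tau_i,\tau_{i+1})$ at whose endpoints $s_1\pi'$ has opposite signs, and place the rest beyond $\tau_k$. Call $\ell$ of them $\xi_1,\dots,\xi_\ell$, and put $\chi=\prod_i(x-\xi_i)$. Let $\nu$ be a polynomial of degree $k-\ell-1$ whose zeros are the others. With the appropriate sign of $\nu$, we can define $g_i>0$ by
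$$g_i^2=\frac{\tau_i\,\chi(\tau_i)\,\nu(\tau_i)}{s_1(\tau_i)\,\pi'(\tau_i)},\qquad1\le i\le k.$$

Let $x_1,\dots,x_{k+\ell}$ list the $\tau_i$ and then the $\xi_i$, and put $\omega=\pi\chi$. Define
$$A_0={\rm diag}(x_i),\qquad g=(g_1,\dots,g_k,0,\dots,0)^{\rm T},\qquad h_0=-A_0^{-1}g,$$
$$b_1=\Big(\frac1{g_1\pi'(\tau_1)},\dots,\frac1{g_k\pi'(\tau_k)},1,\dots,1\Big)^{\rm T},\qquad b_2=s_2(A_0)s_1(A_0)^{-1}b_1.$$
Neither $b_1$ nor $b_2$ has a zero entry. Define $\bar z$ by either of the equivalent relations

$$\bar z_i\,(b_\iota)_i=\frac{s_\iota(x_i)}{\omega'(x_i)},\qquad\iota=1,2.\tag{4.7}$$

For $i\le k$, this gives $\bar z_i=g_is_1(\tau_i)/\chi(\tau_i)$. Finally, set
$$\mathcal W=\mathcal K_\ell(A_0,h_0)=\mathcal K_{\ell-1}(A_0,g)+{\rm span}(h_0).$$

**Lemma 4.2.** *These vectors have the following properties.*

*(i) For $\iota=1,2$, we have $\mathcal K_{k-1}(A_0,b_\iota)+\mathcal W=\bar z^\perp$ and $\bar z^{\rm T}A_0^{-1}b_\iota\ne0$.*

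*(ii) The equation $\phi(A_0)\bar z+\psi(A_0)g=0$ has exactly one solution with $\phi\in\mathbb P_k$, $\phi(0)=1$ and $\psi\in\mathbb P_{\ell-1}$. In it, $\phi=\chi Q/(\chi(0)Q(0))$. Moreover, $\mathcal K_k(A_0,\bar z)+\mathcal W=\mathbb R^{k+\ell}$.*

*(iii) We have $b_1\perp\mathcal K_{k-1}(A_0,g)$, $b_1^{\rm T}h_0\ne0$, $b_2\perp\mathcal W$, and $b_1-b_2\perp\mathcal K_k(A_0,\bar z)$.*

*Proof.* For (i), relations (4.4) and (4.7) show that $y\perp\mathcal K_{k-1}(A_0,b_\iota)$ exactly when $y=f(A_0)s_\iota(A_0)^{-1}\bar z$ with $f\in\mathbb P_\ell$. For such $y$ and $i\le k$,
$$y_i(h_0)_i=-\frac{f(\tau_i)\nu(\tau_i)}{s_\iota(\tau_i)\pi'(\tau_i)}.$$
By (4.4) applied to $\pi$, we have $y\perp\mathcal W$ exactly when $f\nu=s_\iota\tilde\nu$ at all $\tau_i$, for some $\tilde\nu\in\mathbb P_{k-\ell-1}$. Both sides have degree less than $k$, so they are then equal as polynomials. Since $\nu$ and $s_\iota$ are coprime, this means that $f$ is a scalar multiple of $s_\iota$. Thus the orthogonal complement is ${\rm span}(\bar z)$. By (4.5), $\bar z^{\rm T}A_0^{-1}b_\iota=-s_\iota(0)/\omega(0)\ne0$.

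For (ii), first drop the normalization. The last $\ell$ rows say that $\phi=\chi\tilde\phi$ with $\tilde\phi\in\mathbb P_{k-\ell}$. The first $k$ rows then say that $s_1\tilde\phi+\psi$ is a scalar multiple of $\pi$. By uniqueness of division by $s_1$, the solutions are the multiples of $(\chi Q,\rho)$. Since $\chi(0)Q(0)\ne0$, the normalized solution is unique.

A linear relation among the $k+\ell$ generators of $\mathcal K_k(A_0,\bar z)+\mathcal W$, multiplied by $A_0$, gives a solution with $\phi(0)=0$. Such a relation must therefore be trivial.

For (iii), use (4.6) and (4.7) to obtain
$$(b_1)_ig_i=\frac1{\pi'(\tau_i)},\qquad(b_2)_i(h_0)_i=\frac{Q(\tau_i)-Q(0)}{\tau_iQ(0)\pi'(\tau_i)}\qquad(i\le k),$$
$$(b_1-b_2)_i\,\bar z_i=-\frac{\rho}{Q(0)\,\omega'(x_i)}\qquad(i\le k+\ell).$$
The three orthogonality relations follow from (4.4). By (4.5), $b_1^{\rm T}h_0=1/\pi(0)\ne0$. □

### 4.3 Reaching the zigzag from zero

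Identify $\mathbb R^{k+\ell}$ with $e^\perp\subset\mathbb R^N$, and extend $A_0$ and $A_0^{-1}$ by zero.

**Lemma 4.3.** *Let*
$$A=\begin{bmatrix}A_0&b_1\\b_1^{\rm T}&1/\varepsilon\end{bmatrix}.$$
*For all sufficiently small $\varepsilon>0$, the matrix $A$ is positive definite, the run for $(A,g,0)$ zigzags, and the polynomial $\phi$ in (4.2) has a negative zero.*

*Proof.* Positive definiteness follows from the Schur complement. With $v=e-A_0^{-1}b_1$,
$$A^{-1}=A_0^{-1}+\frac{\varepsilon\,vv^{\rm T}}{1-\varepsilon\, b_1^{\rm T}A_0^{-1}b_1}.$$
In particular,

$$h_*=h_0+O(\varepsilon),\qquad e^{\rm T}h_*=-\varepsilon\,b_1^{\rm T}h_0+O(\varepsilon^2).\tag{4.8}$$

*Step 1: three estimates.* Let $w=e+\varepsilon y$ with $y\in e^\perp$, and let $\Pi=I-we^{\rm T}$. The following hold uniformly for bounded $y$ and $z$.

- (E1) $A^{-1}w=\varepsilon\big(e-A_0^{-1}(b_1-y)\big)+O(\varepsilon^2)$.
- (E2) $\mathcal K_k(A,w)$ is spanned by $w$ and by vectors $A_0^i(b_1-y)+O(\varepsilon)$, $0\le i\le k-2$.
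- (E3) If $z\perp\mathcal K_k(A,w)$, then $A^iz=A_0^iz+O(\varepsilon)$ for $i<k$, and $\Pi A^iz=A_0^iz+O(\varepsilon)$ for $i\le k$.

The formula for $A^{-1}$ gives (E1).

For (E2), the space is spanned by $w$ and the vectors $(\Pi A)^iw$, $1\le i<k$. Direct calculation gives $\Pi Aw=b_1-y+O(\varepsilon)$, and $\Pi A=A_0-\varepsilon yb_1^{\rm T}$ on $e^\perp$.

For (E3), each $u=A^iz$ with $i<k$ is orthogonal to $w$, so $e^{\rm T}u=-\varepsilon y^{\rm T}u$. If such a $u$ is bounded, then $Au=A_0u+O(\varepsilon)+O(1)e$. Induction on $i$ and the identity $\Pi e=-\varepsilon y$ give both claims.

*Step 2: the induction hypothesis.* By Lemma 4.2(iii), $A^ig=A_0^ig$ for $i<k$. Hence the first search space consists of the first $k$ coordinates, $h^{(1)}=h_0$, and $r^{(1)}=a_1e$ with $a_1=b_1^{\rm T}h_0\ne0$. We prove by induction that

$$r^{(2j-1)}=a_jw_j,\qquad w_j=e+\varepsilon y_j,\qquad0<|a_j|\le|a_1|,\tag{4.9}$$

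where $y_j\in e^\perp$, $y_1=0$, and $\|y_j-(b_1-b_2)\|\le\varepsilon^{1/2}$ for $j\ge2$. All constants below are independent of $j$ and $\varepsilon$.

Assume (4.9). By (E1), $h^{(2j-1)}-h_*=O(\varepsilon|a_j|)$. By (4.8), (E2) and Lemma 4.2(i), the next search space has a spanning set within $O(\varepsilon^{1/2})$ of one of two fixed bases of $\bar z^\perp\subset\mathbb R^N$. It is therefore a hyperplane. Its normal, scaled so that $\bar z^{\rm T}z_j=\|\bar z\|^2$, satisfies
$$z_j=\bar z+O(\varepsilon^{1/2}),\qquad z_1=\bar z.$$
By (E1) and Lemma 4.2(i), $|z_j^{\rm T}A^{-1}w_j|\asymp\varepsilon$. Formula (4.1) now gives

$$r^{(2j)}=a_j'z_j,\qquad|a_j'|\asymp\varepsilon|a_j|,\qquad h^{(2j)}-h_*=O(\varepsilon|a_j|).\tag{4.10}$$

*Step 3: closing the induction.* By (E3) and Lemma 4.2(ii), the columns of $V(z_j,h^{(2j)})$ are within $O(\varepsilon^{1/2})$ of a fixed basis of $e^\perp$. Their normal can therefore be written as $w_{j+1}=w_j+\varepsilon d_j$, with $d_j=y_{j+1}-y_j\in e^\perp$. By Lemma 2.1(ii), $d_j$ solves the uniformly nonsingular system

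$$d_j\perp\mathcal K_k(A,z_j)+\mathcal K_{\ell-1}(A,g),\qquad d_j^{\rm T}h^{(2j)}=-\varepsilon^{-1}w_j^{\rm T}h^{(2j)}.\tag{4.11}$$

Since $w_j\perp h^{(2j-1)}$, we have $w_j^{\rm T}h^{(2j)}=w_j^{\rm T}(h^{(2j)}-h^{(2j-1)})=O(\varepsilon|a_j|)$. Thus $\|d_j\|=O(|a_j|)$.

For $j=1$ we need the leading term. By (4.8), (4.10) and $A^{-1}e=O(\varepsilon)$,
$$e^{\rm T}h^{(2)}=e^{\rm T}h_*+a_1'e^{\rm T}A^{-1}\bar z=-\varepsilon\,b_1^{\rm T}h_0+O(\varepsilon^2).$$
So (4.11) is an $O(\varepsilon)$ perturbation of the system
$$d\perp\mathcal K_k(A_0,\bar z)+\mathcal K_{\ell-1}(A_0,g),\qquad d^{\rm T}h_0=b_1^{\rm T}h_0.$$
By Lemma 4.2(iii), its solution is $b_1-b_2$. Consequently,

$$\|y_{j+1}-(b_1-b_2)\|\le C\Big(\varepsilon+\sum_{i=2}^j|a_i|\Big).\tag{4.12}$$

Whenever the left side is at most $\varepsilon^{1/2}$, (E1) and Lemma 4.2(i) give
$$|w_{j+1}^{\rm T}A^{-1}z_j|\asymp\varepsilon,\qquad w_{j+1}^{\rm T}A^{-1}w_{j+1}\asymp\varepsilon.$$
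Then (4.1) yields $|a_{j+1}|\asymp|a_j'|\asymp\varepsilon|a_j|$. This relation at the earlier indices makes the right side of (4.12) $O(\varepsilon)$, uniformly in $j$. The induction therefore closes for small $\varepsilon$.

*Step 4: the limit.* The $a_j$ decay geometrically, so $h^{(j)}\to h_*$ and the $w_j$ converge to some $w$. The normal $z_j$ depends continuously on $(w_j,h^{(2j-1)})$, so it converges to some $z$. The uniform rank estimates and the estimate $|z^{\rm T}A^{-1}w|\asymp\varepsilon$ hold in the limit. Hence the run zigzags.

Finally, apply $\Pi$ to (4.2). By (E3), the $k+\ell$ free coefficients of $(\phi,\psi)$ solve a square system that tends, as $\varepsilon\to0$, to the nonsingular system of Lemma 4.2(ii). Hence
$$\phi\to\frac{\chi Q}{\chi(0)Q(0)}.$$
This limit changes sign at $-\delta$, so $\phi$ has a negative zero for small $\varepsilon$. □

**Theorem 4.1.** *Let $1\le\ell\le k-1$, $p=1$ and $n\ge k+\ell+2$. There are constants $\sigma_0,C>0$ and a nonempty open set $\mathcal U$ of pairs $(H,g)$, with $H$ symmetric of order $n$, such that the following hold for all $(H,g)\in\mathcal U$ and $0<\sigma<\sigma_0$.*

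*(i) $H$ has $n-k-\ell-1$ negative eigenvalues, but it is positive definite on every search space of the restarted method started at zero.*

*(ii) The iterates converge R-linearly to a strict saddle point $\bar h$ of $m$.*

*(iii) $0<m(\bar h)/m(h_{\rm opt})\le C\sigma^2$.*

*Proof.* Fix $\varepsilon$ as in Lemma 4.3, and let $\theta<0$ be a zero of $\phi$. Apply Lemma 4.1, and take a small product neighborhood $\mathcal U\times[0,\sigma_0)$ of $\mathcal D_0$. On it, $\bar h$ is bounded and $\theta_1\le\theta/2$. Both $H$ and $\nabla^2m(\bar h)$ have the inertia of ${\rm diag}(A,\theta I_{n-N})$. This proves (i) and (ii). Since $m(\bar h)$ is negative and bounded, (2.3) gives (iii). □

**Remark 4.1.** Almost every pair in $\mathcal U$ satisfies $g\not\perp\mathcal E_1$. For such a pair, the unrestarted Lanczos method finds $h_{\rm opt}$ in at most $n$ steps [10, Lemma 4.1]. Moreover, by Proposition 2.1(ii), the total decrease obtained with $\ell=0$ tends to infinity as $\sigma\downarrow0$, whereas it stays bounded in Theorem 4.1. On these problems, enlarging the search space by $\mathcal K_\ell(H,h)$ makes the final result worse by an unbounded factor.

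## 5 A numerical example

Termination at a saddle point can be checked by hand in a small case. Take $k=3$, $\ell=2$, any $p$, $g=-e_1$, and

$$H=\begin{bmatrix}1&-1&0&0&0&0\\-1&3&-2&0&0&0\\0&-2&3&-1&0&0\\0&0&-1&2.99&2&0.1\\0&0&0&2&4&0\\0&0&0&0.1&0&-1\end{bmatrix}.$$

The leading block of order five is positive definite, so $H$ has exactly one negative eigenvalue, and $\theta_1\le-1$. The vector $g$ is cyclic for $H$, so $g\not\perp\mathcal E_1$.

For $\sigma=0$, the first cycle gives $h^{(1)}=(2.5,1.5,1,0,0,0)^{\rm T}$ and $r^{(1)}=-e_4$. The second search space is $z^\perp$, where
$$z=(0,2,-3,0,-1.6,2)^{\rm T},\qquad H^{-1}z=(0,0,-1,0,-0.4,-2)^{\rm T}.$$
Since $z^{\rm T}H^{-1}z=-0.36<0$, the matrix $H$ is positive definite on $z^\perp$. This hyperplane contains
$$-H^{-1}g=(3.5,\,2.5,\,2,\,1,\,-0.5,\,0.1)^{\rm T}.$$
As in section 3, the first two nested steps change nothing. By Lemma 2.1(iii) and (2.3), for small $\sigma>0$,
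$$\|r^{(2)}\|=O(\sigma),\qquad m(h^{(2)})=-1.75+O(\sigma),\qquad m(h_{\rm opt})\le-\frac1{6\sigma^2}.$$

## 6 Conclusions

The condition $g\not\perp\mathcal E_1$ does not ensure that the restarted Lanczos method solves the cubic regularization model. When $\sigma\|g\|$ is small, the method can stop at a strict saddle point for every $p$ if $2\le\ell<k$. For $p=1$ and $1\le\ell<k$, it converges to one on an open set of problems.

The first cycle still achieves the Cauchy decrease, so these examples do not contradict the first-order convergence theory of the outer method [3]. They do show that when a global solution of the model is needed, the residual test must be accompanied by a separate check of $H+\sigma\|h\|I\succeq0$.

We have not estimated the size of $\mathcal U$, which may be very small, and we make no claim about how often the failure occurs in practice. Whether Theorem 4.1 extends to $p\ge2$ or to $\ell\ge k$ remains open.
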